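# Wait-and-judge scenario optimization after differentially private tuning on the same data

Claude

*Autonomous unpublished manuscript*

**Abstract** The wait-and-judge theorem of Campi and Garatti bounds the violation probability of a scenario solution through the number of scenarios that determine it. That theorem, like its recent sharp form, requires the program to be fixed before an i.i.d. sample is drawn. We allow the cost, the domain and the constraints to be selected from the very scenarios that are then enforced. Suppose that the selection is $\eta$-differentially private and that every candidate program has a unique solution after tie-breaking. Then the sharp certificate keeps its confidence, even conditionally on the selected program, once the certified odds of violation are multiplied by $e^\eta$. Convexity and non-degeneracy are not needed, the number of candidates does not enter, and the solution need not be private. The theorem also covers dependent scenarios whose density with respect to the i.i.d. law changes by at most a factor $e^\eta$ when one scenario is replaced. For certificates with a single violation level, the bound is the exact worst case for every $\eta$. For deterministic selection among finitely many programs, we derive a bound in terms of an a-posteriori count of the competing candidates.

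**Keywords** Scenario approach · Probabilistic constraints · Data reuse · Differential privacy · Polynomial method

**Mathematics Subject Classification** 90C15 · 90C25

## 1 Introduction

Let $\delta$ be an uncertain element with unknown law $\mathbb P$ on a space $\Delta$, and let $S=(\delta^{(1)},\dots,\delta^{(N)})$ be a sample of scenarios. To each value of a parameter $\theta\in\Theta$ we attach a domain $\mathcal X^\theta$, a cost $f^\theta$, constraint sets $\mathcal X^\theta_\delta$, and the program

$$
\begin{aligned}
\mathrm{SP}_N(\theta):\quad&\min_{x\in\mathcal X^\theta} f^\theta(x)\\
&\text{subject to: } x\in\bigcap_{i=1,\dots,N}\mathcal X^\theta_{\delta^{(i)}} .
\end{aligned}\tag{1}
$$

The user first selects $\theta$ by looking at $S$, and then solves (1) with the same $S$. Ties are broken by minimizing further functions $t_1^\theta,t_2^\theta,\dots$ in succession, and the result is denoted by $x_N^*$.

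For instance, an investor may minimize the estimated mean loss of a portfolio while capping its loss in every observed period. Then $\theta$ is the estimated vector of mean losses. Elsewhere $\theta$ may be a regularization weight, a set of features or a fitted model.

The scenario approach originates in [6]. Its exact a-priori bound is in [7], and the a-posteriori theory begins with [8]. In all these works $\theta$ is fixed in advance.

### 1.1 The data reuse issue

**Definition 1** (*Violation*) The violation of the solution is $V_N^*=\mathbb P\{\delta: x_N^*\notin\mathcal X^\theta_\delta\}$, computed with $\theta$ and $x_N^*$ held fixed.

**Definition 2** (*Support constraint, complexity*) Hold $\theta$ fixed. A scenario is a support constraint if deleting it alters the solution of (1). The complexity $s_N^*$ is the least length of a sublist of $S$ that yields the solution $x_N^*$.

When the support constraints alone yield the solution (non-degeneracy), $s_N^*$ is their number. The scenarios that influenced $\theta$ are not counted on that account.

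For a fixed non-degenerate program and i.i.d. scenarios, Campi and Garatti [8, Theorems 1 and 3] proved that $V_N^*>\epsilon(s_N^*)$ has probability at most $\gamma^*$, the value of a variational problem determined by the function $\epsilon(\cdot)$. Non-degeneracy was removed in [9,14], and the tightness of the resulting certificate is studied in [18].

The sharp result for fixed programs is due to Calafiore. For $0\le L<N$ and $u_0,\dots,u_L\in[0,1]$, let

$$
\Gamma(u_0,\dots,u_L)=\Pr\{U_{(k+1)}>u_k\text{ for some }k\le L\},
$$

where $U_{(1)}\le\dots\le U_{(N)}$ are the order statistics of $N$ independent uniform variables on $[0,1]$. For nondecreasing levels in $(0,1)$, [4, Theorem 1] states that

$$
\mathbb P^N\{s_N^*\le L,\ V_N^*>\epsilon(s_N^*)\}\le\Gamma(\epsilon(0),\dots,\epsilon(L)),\tag{2}
$$

and that the right-hand side cannot be lowered. An extension to nested families of tests is given in [5].

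These guarantees can fail completely when $\theta$ depends on $S$. The Appendix exhibits a linear program in two variables whose cost vector is a sample mean, and for which $s_N^*=0$ while $V_N^*$ is arbitrarily close to 1. The usual remedies are to set scenarios aside for tuning, or to take a union bound over a finite $\Theta$.

### 1.2 The perspective of this paper

We show that it suffices to limit the influence of each single scenario on $\theta$. Suppose that replacing one scenario changes the probability of any set of values of $\theta$ by a factor at most $e^\eta$. This is $\eta$-differential privacy [11], used here only as a stability property. We prove that (2) remains true, with the same right-hand side, if the certificate $V_N^*\le\epsilon(s_N^*)$ is replaced by

$$
\frac{V_N^*}{1-V_N^*}\le e^{\eta}\,\frac{\epsilon(s_N^*)}{1-\epsilon(s_N^*)} .\tag{3}
$$

No smaller factor works in general. The guarantee holds conditionally on $\theta$, and $\eta=0$ gives back (2).

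That privacy helps generalization is well known. When the event to be assessed is itself the output of a private rule, see [15], from which we take the idea of working with the law of the sample given the output. Binomial comparisons with odds multiplied by $e^\eta$ appear in [19]. These results do not apply to $x_N^*$, which is an exact optimizer and can be moved arbitrarily far by one scenario. A different hybrid of privacy and compression is studied in [16].

The max-information bound of [10] does permit a non-private second stage. However, it multiplies the failure probability by at least $\exp(\eta^2N/2)$. Combined with (2), it cannot certify a violation below $1-e^{-\eta^2/2}$, however large $N$ is. In contrast, (3) keeps the rate $1/N$ at bounded complexity.

The difficulty is that the scenarios are no longer independent once $\theta$ is given. Our main new tool, Lemma 1, is a weighted dimension count for spaces of polynomials that tolerates this dependence.

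### 1.3 Structure of the paper

Section 2 previews the result on an example. Section 3 states the main theorem and a lower bound, Sect. 4 explains their use, and Sect. 5 proves them. Deterministic selection is treated in Sect. 6, with the proof in Sect. 7. Section 8 discusses the limits of the results.

## 2 A preview example

The loss vector $\delta\in\mathbb R^{10}$ of ten assets ranges over a known set of Euclidean diameter $R$, and $N=10^5$ independent observations are available. Given a cap $\bar\ell>0$, we solve

$$
\min_{x\ge0,\ \sum_jx_j\le1}\theta^Tx\qquad\text{subject to: }(\delta^{(i)})^Tx\le\bar\ell,\quad i=1,\dots,N,
$$

with lexicographic tie-breaking. The cost vector is $\theta=\frac1N\sum_i\delta^{(i)}+\omega$, where $\omega$ is independent noise with density proportional to $\exp(-\eta N\|\omega\|/R)$, and $\eta=0.05$. One replacement moves the sample mean by at most $R/N$, so this rule is $\eta$-differentially private.

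The complexity is at most 10. For $k=0,\dots,10$, choose $\epsilon_0(k)$ so that $\Pr\{U_{(k+1)}>\epsilon_0(k)\}=10^{-6}/11$. Then $\Gamma(\epsilon_0)\le10^{-6}$. Suppose we find $s_N^*=3$. A cost fixed in advance would give the certificate $\epsilon_0(3)\le2.41\cdot10^{-4}$. For the estimated cost, (3) certifies $V_N^*\le2.54\cdot10^{-4}$ with the same confidence.

We add three remarks.

(i) The root mean square error of a mean of $m$ observations is at most $R/\sqrt{2m}$, and $\mathbf E\|\omega\|^2=110R^2/(\eta N)^2$. So $\theta$ estimates the true mean with error at most $0.0031R$. To obtain this error bound by splitting, one must set aside more than half of the sample, which roughly doubles the certificate.

(ii) The factor in the general bound of [10] is at least $e^{125}$ here. It leads to a certificate above $1.3\cdot10^{-3}$.

(iii) If $N\to\infty$ with $\eta\to0$ and $\eta\sqrt N\to\infty$, the noise is $o(N^{-1/2})$ and the factor in (3) tends to 1.

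## 3 Main result

As in [8], measurability is assumed throughout. The joint law of $(S,\theta)$ is denoted by $\mathbf P$.

**Assumption 1** (*Existence and uniqueness*) For every $\theta$ and every finite list of scenarios, possibly empty or with repetitions, the program has a solution, and the tie-break functions make it unique.

**Assumption 2** (*Bounded influence*) We have $\mathbf P(\mathrm dS,\mathrm d\theta)=\mathbb P^N(\mathrm dS)K(S,\mathrm d\theta)$, where the $K(S,\cdot)$ are finite measures. For some $\rho\in(0,1]$,

$$
K(S,E)\ge\rho\,K(S',E)
$$

for all measurable $E\subseteq\Theta$ and all $S,S'$ that differ in one scenario.

If every $K(S,\cdot)$ is a probability, the scenarios are i.i.d. and Assumption 2 is $\eta$-differential privacy with $\rho=e^{-\eta}$. In general $K(S,\Theta)$ is the density of $S$ with respect to $\mathbb P^N$, so the scenarios may be dependent.

The third assumption is used only for a refinement.

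**Assumption 3** (*Non-degeneracy in dimension $d$*) For every $\theta$ and $m$, with $\mathbb P^m$-probability 1, the program with $m$ scenarios has at most $d$ support constraints, and these alone yield its solution.

Convex programs in $\mathbb R^d$ with convex tie-break functions never have more than $d$ support constraints [6]. For them, Assumption 3 is the non-degeneracy assumption of [8].

Define

$$
G_\rho(v)=\frac{\rho v}{1-v+\rho v},\qquad v\in[0,1].
$$

This map multiplies the odds of $v$ by $\rho$.

**Theorem 1** *Let $0\le L<N$, let $\epsilon(0),\dots,\epsilon(L)\in[0,1]$, and put*

$$
\gamma_\rho=\Gamma\big(G_\rho(\epsilon(0)),\dots,G_\rho(\epsilon(L))\big).
$$

*(a) Under Assumptions 1 and 2, almost surely,*

$$
\mathbf P\{s_N^*\le L,\ V_N^*>\epsilon(s_N^*)\mid\theta\}\le\gamma_\rho .
$$

*(b) If Assumption 3 also holds with $d=L+1$, and we set $\epsilon(d)=\epsilon(d-1)$, then, almost surely,*

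$$
\mathbf P\{V_N^*>\epsilon(s_N^*)\mid\theta\}\le\gamma_\rho .
$$

*Proof* See Sect. 5.1. □

**Theorem 2** *Let $d=L+1\le N$, $\rho\in(0,1]$ and $0\le\epsilon(0)\le\dots\le\epsilon(L)<1$. Consider all families of linear programs in $\mathbb R^d$, with convex tie-break functions and i.i.d. scenarios, and all selection rules, such that Assumptions 1–3 hold. Over this class,*

$$
\sup\mathbf P\{s_N^*\le L,\ V_N^*>\epsilon(s_N^*)\}\ \ge\ \Gamma\!\left(\frac{\rho\,\epsilon(0)}{1-(1-\rho)\epsilon(L)},\dots,\frac{\rho\,\epsilon(L)}{1-(1-\rho)\epsilon(L)}\right).\tag{4}
$$

*In particular, the supremum equals $\gamma_\rho$ if $\epsilon(\cdot)$ is constant or if $\rho=1$.*

*Proof* See Sect. 5.2. □

In the remaining cases, the arguments of $\Gamma$ in (4) exceed those in $\gamma_\rho$ by a factor at most $1/(1-(1-\rho)\epsilon(L))$. For $\rho=0.95$ and $\epsilon(L)=0.1$ this factor is below $1.006$.

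The examples in Theorem 2 with $\rho=1$ satisfy the hypotheses of [8, Theorem 1] when $N>d$. Hence $\gamma_1\le\gamma^*$ for nondecreasing levels below 1, and for such levels Theorem 1(b) contains that theorem. Constant levels give the following extension of the bound of [7].

**Corollary 1** *Under Assumptions 1–3, for $1\le d\le N$ and $\epsilon\in[0,1)$,*

$$
\mathbf P\{V_N^*>\epsilon\}\le\frac{1}{(1-\epsilon+\rho\epsilon)^N}\sum_{i=0}^{d-1}\binom Ni(\rho\epsilon)^i(1-\epsilon)^{N-i},
$$

*and the right-hand side cannot be lowered.*

*Proof* With $d$ arguments all equal to $u$, $\Gamma$ is the probability that at most $d-1$ of the uniform variables fall in $[0,u]$. Apply Theorems 1(b) and 2. □

## 4 Consequences and practical use of Theorem 1

Existing certificates can be converted without any new numerical work.

**Corollary 2** *Suppose that $\Gamma(\epsilon_0(0),\dots,\epsilon_0(L))\le\beta$. Put*

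$$
\epsilon(k)=\frac{\epsilon_0(k)}{\rho+(1-\rho)\epsilon_0(k)}\quad(k\le L),\qquad\epsilon(k)=1\quad(k>L).
$$

*Under Assumptions 1 and 2, $\mathbf P\{V_N^*>\epsilon(s_N^*)\mid\theta\}\le\beta$ almost surely.*

*Proof* We have $G_\rho(\epsilon(k))=\epsilon_0(k)$ for $k\le L$. □

This is (3). By Theorem 2 with $\rho=1$, the hypothesis on $\epsilon_0$ holds for any nondecreasing levels below 1 that have confidence $1-\beta$ for all fixed non-degenerate programs. The levels of [8, Theorems 2 and 4] are an example. Thus the value 6.71% reported in [8, Sect. 2] becomes about 7.4% when the program is tuned with $\eta=0.1$. A recursion for $\Gamma$ is given in [4, Sect. 3.1].

Besides noisy means, Assumption 2 covers the following situations.

(i) *Model selection.* Let $\ell(\theta,\delta)\in[0,1]$ be a score. Draw $\theta$ with density proportional to $\exp(-\frac\eta2\sum_i\ell(\theta,\delta^{(i)}))$ with respect to a fixed probability on $\Theta$, as in [17]. One replacement changes this expression and its normalizing constant by at most $e^{\eta/2}$ each. So $\rho=e^{-\eta}$, whatever the size of $\Theta$.

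(ii) *Dependent scenarios.* Let the scenarios form a Markov chain whose initial and transition densities with respect to $\mathbb P$ lie in $[a,b]$, with $a>0$. One replacement affects at most two factors of the joint density. So $\rho=(a/b)^2$ for a fixed program, and $\rho=(a/b)^2e^{-\eta}$ for a privately tuned one.

(iii) *Conditional guarantees for a fixed program.* The program need not depend on $\theta$. Corollary 2 then gives a certificate that is valid conditionally on any private statistic of the sample, however unusual its observed value.

## 5 Proofs of the theorems in Sect. 3

### 5.1 Proof of Theorem 1

We first draw the scenarios from a finite pool. We show that the samples with a correct certificate determine every polynomial in a certain space, and that any set with this property has large weight. Then we let the pool grow.

Dimension counts of this type go back to [2,13], and the use of divided differences below is close to the coefficient argument behind [1]. A limit from finite populations is also used in [4]. What is new is the treatment of unequal weights.

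#### 5.1.1 A weighted dimension count

Write $[n]=\{1,\dots,n\}$. Call $g:[n]^N\to[0,\infty)$ *regular* if $g(\sigma)\ge\rho g(\sigma')$ whenever $\sigma$ and $\sigma'$ differ in one entry. Write $g(\mathcal G)=\sum_{\sigma\in\mathcal G}g(\sigma)$.

A set $\mathcal C\subseteq\{0,\dots,n-1\}^N$ is a *lower set* if it is closed under decreasing entries. Let $Y(\mathcal C)$ be the span of the monomials $z_1^{\alpha_1}\cdots z_N^{\alpha_N}$, $\alpha\in\mathcal C$, regarded as functions on $[n]^N$. Define a probability $\pi$ on $\{0,\dots,n-1\}$ by

$$
\pi(u)=G_\rho\big((u+1)/n\big)-G_\rho(u/n).
$$

**Lemma 1** *Let $g$ be regular, $\mathcal C$ a lower set and $\mathcal G\subseteq[n]^N$. If no nonzero element of $Y(\mathcal C)$ vanishes on $\mathcal G$, then*

$$
g(\mathcal G)\ge\pi^N(\mathcal C)\,g([n]^N).
$$

*Proof* For a space $Y$ of functions, let $Y[g>\tau]$ be the subspace of those that vanish outside $\{g>\tau\}$, and put

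$$
q_g(Y)=\int_0^\infty\dim Y[g>\tau]\,\mathrm d\tau .
$$

Take $Y=Y(\mathcal C)$. Restriction to $\mathcal G\cap\{g>\tau\}$ is injective on $Y[g>\tau]$, so $\dim Y[g>\tau]\le|\mathcal G\cap\{g>\tau\}|$. Integration gives $q_g(Y)\le g(\mathcal G)$. It therefore suffices to prove

$$
q_g(Y(\mathcal C))\ge\pi^N(\mathcal C)\,g([n]^N)\tag{5}
$$

for all regular $g$ and all lower sets $\mathcal C$.

We use induction on $N$. For $N=0$ the grid is one point, $Y$ is $\{0\}$ or $\mathbb R$, and (5) is an equality.

For $N\ge1$, let $\mathcal C_u=\{\alpha':(\alpha',u)\in\mathcal C\}$ and $Y_u=Y(\mathcal C_u)$. Then $Y_0\supseteq\dots\supseteq Y_{n-1}$, and $Y$ is the direct sum of the spaces $z_N^uY_u$. For $e\in[n]$ let $g_e=g(\cdot,e)$, and let $\underline g=\min_eg_e$. Each $g_e$ is regular, and

$$
\{\underline g>\tau\}\subseteq\{g_e>\tau\}\subseteq\{\underline g>\rho\tau\}.\tag{6}
$$

Fix $j\in\{0,\dots,n-1\}$ and $\tau>0$. Define subspaces $Z_u\subseteq Y_u$ by

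$$
Z_u=\begin{cases}Y_u[\underline g>\tau]+Y_j[\underline g>\rho\tau],&u<j,\\ Y_u[\underline g>\rho\tau],&u\ge j.\end{cases}
$$

The functions $p=\sum_uz_N^up_u$ with $p_u\in Z_u$ form a subspace of $Y$ of dimension $\sum_u\dim Z_u$. Every section $p(\cdot,e)$ of such a function lies in $Y_0[\underline g>\tau]+Y_j[\underline g>\rho\tau]$.

For each $e$, we require this section to lie in the smaller space $Y_0[\underline g>\tau]+Y_j[g_e>\tau]$. This imposes at most $\dim Y_j[\underline g>\rho\tau]-\dim Y_j[g_e>\tau]$ linear conditions. By (6), a function that meets all $n$ requirements belongs to $Y[g>\tau]$. Hence

$$
\dim Y[g>\tau]\ge\sum_u\dim Z_u-n\dim Y_j[\underline g>\rho\tau]+\sum_e\dim Y_j[g_e>\tau].\tag{7}
$$

Put $w_u=q_{\underline g}(Y_u)$. For $u\ge j$, the integral of $\dim Z_u$ over $\tau$ is $w_u/\rho$. For $u<j$, the two summands of $Z_u$ intersect in $Y_j[\underline g>\tau]$, so the integral is $w_u+w_j/\rho-w_j$. Integrating (7) gives

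$$
q_g(Y)\ge\sum_eq_{g_e}(Y_j)+R_j(w),\qquad R_j(w)=\sum_{u<j}(w_u-w_j)+\frac1\rho\sum_{u\ge j}(w_u-w_j).\tag{8}
$$

We claim that $\sum_j\pi(j)R_j(w)=0$ for every $w\in\mathbb R^n$. By linearity it is enough to take $w_u=\mathbf 1\{u<v\}$, with $v\in[n]$. Then $R_j(w)=-(n-v)/\rho$ for $j<v$, and $R_j(w)=v$ for $j\ge v$. The average is

$$
-G_\rho(v/n)\,\frac{n-v}{\rho}+\big(1-G_\rho(v/n)\big)v=0,
$$

as claimed. Averaging (8) over $j$ and using the induction hypothesis, we obtain

$$
q_g(Y)\ge\sum_j\pi(j)\,\pi^{N-1}(\mathcal C_j)\sum_eg_e([n]^{N-1})=\pi^N(\mathcal C)\,g([n]^N).\qquad\square
$$

#### 5.1.2 Scenarios from a finite pool

Fix $\theta$, a pool $h_1,\dots,h_n\in\Delta$ and integers $b_0,\dots,b_L\in\{0,\dots,n\}$. For a tuple or set $\sigma$ of indices in $[n]$, let $x(\sigma)$ and $s(\sigma)$ be the solution and the complexity for the corresponding list $h_\sigma$. Put

$$
A(x)=\{e\in[n]:x\notin\mathcal X^\theta_{h_e}\}.
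$$

Order the finitely many solutions by cost, then by the tie-break functions, and then arbitrarily. By Assumption 1, $x(\sigma)$ is the first solution $x$ for which $\sigma$ avoids $A(x)$. This has the following consequence.

(P) If $\sigma'$ contains all entries of $\sigma$, then $x(\sigma')$ is not earlier than $x(\sigma)$. It is strictly later if $\sigma'$ also meets $A(x(\sigma))$.

Define

$$
\begin{aligned}
\mathcal B&=\{\sigma\in[n]^N:\ s(\sigma)\le L,\ |A(x(\sigma))|\ge b_{s(\sigma)}\},\\
\mathcal C&=\{\alpha\in\{0,\dots,n-1\}^N:\ \text{for each }k\le L,\text{ at least }k+1\text{ entries of }\alpha\text{ are}<b_k\}.
\end{aligned}
$$

Then $\mathcal C$ is a lower set. Since $\pi\{u<b\}=G_\rho(b/n)$,

$$
1-\pi^N(\mathcal C)=\Gamma\big(G_\rho(b_0/n),\dots,G_\rho(b_L/n)\big)=:\gamma^{(n)}.\tag{9}
$$

**Lemma 2** *For every regular $g$, $g(\mathcal B)\le\gamma^{(n)}g([n]^N)$.*

*Proof* Let $p\in Y(\mathcal C)$ be nonzero. Among the tuples with $p(\sigma)\ne0$, choose one whose solution $x=x(\sigma)$ is latest. By Lemma 1 and (9), it suffices to show that $\sigma\notin\mathcal B$.

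Let $k=s(\sigma)$, and let $I$ be a set of $k$ positions with $x(\sigma_I)=x$. Suppose that $|A(x)|\ge b$, and pick $A'\subseteq A(x)$ with $|A'|=b$. For every $i\notin I$, apply to $p$, in the variable $z_i$, the divided difference at the $b+1$ distinct nodes $A'\cup\{\sigma_i\}$. This operation is a combination of the values at the nodes, with nonzero coefficients, and it annihilates $z_i^u$ for $u<b$.

The result is a polynomial $Q$ in the $k$ variables $z_I$. By (P) and the choice of $\sigma$,

$$
Q(\sigma_I)\ne0,\qquad Q(\sigma')=0\ \text{ for all }\sigma'\in[n]^k\text{ with }x(\sigma')\text{ later than }x.\tag{10}
$$

Indeed, apart from the single term $p(\sigma)$ in $Q(\sigma_I)$, every value of $p$ that occurs in these expressions is taken at a tuple whose solution is later than $x$.

If $\sigma\in\mathcal B$, we may take $b=b_k$. Each monomial of $p$ has at least $k+1$ exponents below $b_k$, so one of them lies in a position outside $I$. Thus $Q=0$, contradicting (10). □

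#### 5.1.3 Complexity $d$

This subsection is needed only for part (b). Let $d=L+1$ and $b=b_L$. Call the pool *non-degenerate* if, for every subset of $[n]$, the support constraints number at most $d$ and yield the solution. Put

$$
\mathcal B'=\{\sigma\in[n]^N:\ s(\sigma)=d,\ |A(x(\sigma))|\ge b\}.
$$

**Lemma 3** *For a non-degenerate pool and every regular $g$,*

$$
g(\mathcal B\cup\mathcal B')\le\big(\gamma^{(n)}+\rho^{-N}d^2N^d/n\big)\,g([n]^N).
$$

*Proof* For a solution $x$, let $B(x)$ be the set of support constraints of $[n]\setminus A(x)$. A set $J\subseteq[n]$ has solution $x$ if and only if

$$
B(x)\subseteq J\subseteq[n]\setminus A(x).
$$

Sufficiency follows from non-degeneracy and (P). For necessity, $J$ must avoid $A(x)$. If it missed some $e\in B(x)$, then by (P) deleting $e$ from $[n]\setminus A(x)$ would leave the solution unchanged, which is impossible.

Write $k_x=|B(x)|\le d$ and $a_x=|A(x)|$. Omitting each index independently with probability $y$, we find

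$$
\sum_xy^{a_x}(1-y)^{k_x}=1,
$$

a finite counterpart of [8, Eq. (18)]. Divide by $(1-y)^{d+1}$ and compare the coefficients of $y^{b-d}$. This gives

$$
\sum_{x:\ a_x\le b-d}\binom{b-a_x-k_x}{d-k_x}=\binom bd,\tag{11}
$$

where both sides vanish if $b<d$.

Let $\mathcal Q$ be the space of polynomials in $d$ variables of degree less than $b$ in each. Consider those that vanish on all $d$-tuples with solution later than $x$. Let $r(x)$ be the dimension of the space of their restrictions to the $d$-tuples with solution $x$. These dimensions telescope, so $\sum_xr(x)=\dim\mathcal Q=b^d$.

Suppose that $a_x\le b-d$. Choose $C$ with $B(x)\subseteq C\subseteq[n]\setminus A(x)$ and $|C|=b-a_x$. By Lagrange interpolation on $C\cup A(x)$ in each variable, any function on $C^d$ extends to an element of $\mathcal Q$ that vanishes whenever some variable lies in $A(x)$. This extension vanishes on all tuples with a later solution. Counting the tuples in $C^d$ that have distinct entries and contain $B(x)$, we get

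$$
r(x)\ge d!\binom{b-a_x-k_x}{d-k_x}.
$$

Call $x$ *exceptional* if $k_x=d$, $a_x\ge b$ and $r(x)\ge1$. By (11), the number of exceptional solutions is at most

$$
b^d-d!\binom bd\le d^2n^{d-1}.
$$

Each is the solution of at most $N^dn^{N-d}$ tuples in $[n]^N$, since such a tuple contains $B(x)$. Let $\mathcal E$ be the set of all tuples with an exceptional solution. As $\max g\le\rho^{-N}\min g$,

$$
g(\mathcal E)\le\rho^{-N}d^2N^dn^{-1}g([n]^N).\tag{12}
$$

Now take $p\ne0$, $\sigma$ and $x$ as in the proof of Lemma 2. We know that $\sigma\notin\mathcal B$. If $\sigma\in\mathcal B'$, form $Q$ with $b=b_L$. Each monomial of $p$ has at least $d$ exponents below $b$, and it survives only if their positions are exactly those in $I$. So $Q\in\mathcal Q$, and (10) shows that $x$ is exceptional.

Hence no nonzero $p\in Y(\mathcal C)$ vanishes on $\mathcal E\cup\big([n]^N\setminus(\mathcal B\cup\mathcal B')\big)$. Lemma 1, (9) and (12) finish the proof. □

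#### 5.1.4 Passage to the limit

Take $b_k=\lfloor n\epsilon(k)\rfloor$. Then $\gamma^{(n)}\to\gamma_\rho$, because $\Gamma$ is continuous.

Fix any sample $S_0$ and let $\nu=K(S_0,\cdot)$. Assumption 2, applied $N$ times, gives $K(S,\cdot)\le\rho^{-N}\nu$ for all $S$. It also gives $K(S,\Theta)\le\rho^{-N}$, since $K(\cdot,\Theta)$ has mean 1.

For a fixed pool, let $g_\theta(\sigma)$ be the density of $K(h_\sigma,\cdot)$ with respect to $\nu$, evaluated at $\theta$. There are finitely many tuples, so $g_\theta$ is regular for $\nu$-almost every $\theta$. Apply Lemma 2 for each such $\theta$, writing $\mathcal B_\theta$ for $\mathcal B$, and integrate over a measurable set $E\subseteq\Theta$:

$$
\frac1{n^N}\sum_\sigma K\big(h_\sigma,\{\theta\in E:\sigma\in\mathcal B_\theta\}\big)\le\frac{\gamma^{(n)}}{n^N}\sum_\sigma K(h_\sigma,E).\tag{13}
$$

Now draw the pool from $\mathbb P^n$ and take expectations. Tuples with repeated entries contribute $O(1/n)$ to either side. The right-hand side therefore tends to $\gamma_\rho\mathbf P\{\theta\in E\}$.

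For a tuple with distinct entries, the pair $(h_\sigma,\theta)$ is integrated against $\mathbf P$, and the other $n-N$ members of the pool are independent draws from $\mathbb P$. Its term on the left thus has expectation

$$
\mathbf P\{\theta\in E,\ s_N^*\le L,\ W_n\ge b_{s_N^*}\},
$$

where, given $(S,\theta)$, $W_n$ is binomial with parameters $n-N$ and $V_N^*$. When $s_N^*\le L$ and $V_N^*>\epsilon(s_N^*)$, the conditional probability of $W_n\ge b_{s_N^*}$ tends to 1. Fatou's lemma yields

$$
\mathbf P\{\theta\in E,\ s_N^*\le L,\ V_N^*>\epsilon(s_N^*)\}\le\gamma_\rho\,\mathbf P\{\theta\in E\}.
$$

Since $E$ is arbitrary, (a) follows.

Under Assumption 3, Fubini's theorem shows that almost every pool is non-degenerate for $\nu$-almost every $\theta$. Moreover $s_N^*\le d$ almost surely, because $\mathbf P$ is absolutely continuous with respect to $\mathbb P^N\otimes\nu$. The same argument, with Lemma 3 in place of Lemma 2 and $b_d=b_L$, proves (b). □

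### 5.2 Proof of Theorem 2

Let $p_k=\epsilon(k)+\zeta$, where $\zeta>0$ and $p_L<1$, and put $Z=1-(1-\rho)p_L$. A scenario is $\delta=(e,\xi_0,\dots,\xi_{d-1})$, with independent components. The label $e$ is uniform on $[n]$, and the $\xi_l$ are standard Gaussian.

#### 5.2.1 The selection rule

The rule is a variant of coordinatewise randomized response [12]. Given $S$, the components of $\theta\in[0,1]^n$ are independent. If the label $e$ does not occur in $S$, then $\theta_e$ is uniform. Otherwise $\theta_e$ has the density $\psi$ that equals $\rho/Z$ on $[0,p_L]$ and $1/Z$ on $(p_L,1]$.

Replacing a label $e$ by $e'$ multiplies the density of $\theta$ by one of

$$
1,\qquad\psi(\theta_{e'}),\qquad1/\psi(\theta_e),\qquad\psi(\theta_{e'})/\psi(\theta_e).
$$

All four are at least $\rho$, since $\rho\le Z\le1$. So Assumption 2 holds.

#### 5.2.2 The programs

The *type* of a scenario is the least $j\le L$ with $\theta_e\le p_j$. If there is no such $j$, the scenario imposes no constraint. With the convention $x_0=1$, a scenario of type $j$ imposes

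$$
\Big|\sum_{l=j}^{d-1}\xi_lx_l\Big|\le x_d
$$

on $x=(x_1,\dots,x_d)$. We minimize $x_d$ over the domain $x_d\ge0$, and break ties by $|x_{d-1}|,\dots,|x_1|$, in this order. The feasible set is a nonempty polyhedron. Each minimum is attained and, by convexity, fixes one coordinate. So Assumption 1 holds.

Fix $\theta$ and consider an i.i.d. list of any length. Let $m_k$ be the number of its scenarios of type at most $k$, and sort the scenarios by type. The following statements hold almost surely.

*Case 1: $m_k\le k$ for some $k\le L$.* Take the least such $k$. Then $m_k=k$, and for $i\le k$ the $i$-th scenario has type at most $i-1$.

The coefficients of $x_0,\dots,x_k$ in these $k$ scenarios form a $k\times(k+1)$ matrix. Every $k\times k$ submatrix has independent Gaussian entries on its diagonal. Its determinant is therefore a nonzero polynomial in the Gaussian variables, and does not vanish.

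By Cramer's rule, exactly one point with $x_{k+1}=\dots=x_d=0$ satisfies these $k$ constraints, and it has $x_k\ne0$. This point satisfies all constraints of larger type, since they involve only vanishing coordinates. It is thus the solution for the whole list, and also for the first $k$ scenarios alone.

If one of these $k$ scenarios is deleted, Case 1 occurs with a smaller index, so the new solution has $x_k=0$. Hence they are exactly the support constraints, and the complexity is $k$. Finally, since $x_k\ne0$ and $x_d=0$, a fresh scenario of type at most $k$ is violated almost surely. The violation is

$$
|\{e:\theta_e\le p_k\}|/n.\tag{14}
$$

*Case 2: $m_k\ge k+1$ for all $k\le L$.* The coefficients of $x_0,\dots,x_{d-1}$ in the first $d$ scenarios form a nonsingular matrix. As $x_0=1$, the solution $x$ has $x_d>0$.

Let $J$ be an inclusion-minimal sublist with solution $x$. Its members are the support constraints of $J$, so $|J|\le d$. For any fixed sublist whose solution has $x_d>0$, each scenario outside it is active at that solution with probability zero. There are finitely many sublists, so all constraints outside $J$ are inactive at $x$.

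Deleting a member of $J$ from $J$ gives a solution $y$ that is preferred to $x$. Points of the segment $(x,y]$ close to $x$ satisfy every constraint except the deleted one. By convexity of the cost and the tie-break functions, they are also preferred to $x$. So $J$ is the set of support constraints of the whole list.

The two cases together establish Assumption 3.

#### 5.2.3 Conclusion

Under $\mathbf P$, the Gaussian coefficients are independent of $\theta$ and of the labels, so the above analysis applies to $S$. Let $n\to\infty$. With probability tending to 1 the $N$ labels are distinct. In that event the corresponding $\theta_e$ are independent, and each is at most $p_k$ with probability $\rho p_k/Z$. The probability of Case 1 therefore tends to $\Gamma(\rho p_0/Z,\dots,\rho p_L/Z)$.

For each $k\le L$, the fraction (14) tends in probability to $p_k>\epsilon(k)$. Letting $\zeta\to0$ gives (4). If $\epsilon(\cdot)$ is constant or $\rho=1$, the right-hand side of (4) is $\gamma_\rho$, and Theorem 1 gives equality. □

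## 6 Deterministic selection

Some users will not randomize. For them, the influence of the scenarios on $\theta$ can itself be judged after the sample is seen.

Let the scenarios be i.i.d., and let $\theta=\varphi(S)$, where $\varphi$ is any map from $\Delta^N$ onto a finite set $\Theta$. Let $D_\vartheta(S)$ be the least number of scenarios that must be replaced for $\varphi$ to return $\vartheta$. Fix $\rho\in(0,1]$ in advance and put

$$
\Lambda(S)=\sum_{\vartheta\in\Theta}\rho^{D_\vartheta(S)/2}.
$$

This number lies between 1 and $|\Theta|$. It counts the candidates, discounting those that were far from being selected.

**Theorem 3** *In this setting, under Assumption 1, with $L$, $\epsilon(\cdot)$ and $\gamma_\rho$ as in Theorem 1, for every $\lambda\ge1$,*

$$
\mathbb P^N\{\Lambda(S)\le\lambda,\ s_N^*\le L,\ V_N^*>\epsilon(s_N^*)\}\le\lambda\gamma_\rho .
$$

*Proof* See Sect. 7. □

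For $\rho=1$ and $\lambda=|\Theta|$ this is the union bound. To avoid fixing $\lambda$, prepare levels $\epsilon_j(\cdot)$ with $\gamma_\rho\le\beta2^{-j}/(j(j+1))$ for $j=1,2,\dots$. After sampling, use any $j$ with $\Lambda(S)\le2^j$. Summing over $j$ shows that the certificate has confidence $1-\beta$.

An upper bound on $\Lambda(S)$ is often easy to compute. Suppose that $\varphi$ minimizes the sample mean of a score with values in $[0,1]$, and let $\mathrm{gap}_\vartheta$ be the excess of the mean score of $\vartheta$ over the minimum. One replacement changes a difference of two mean scores by at most $2/N$. With $\rho=e^{-\eta}$,

$$
\Lambda(S)\le\sum_\vartheta\exp(-\eta N\,\mathrm{gap}_\vartheta/4).
$$

All candidates with a gap above $4\ln|\Theta|/(\eta N)$ together contribute at most 1.

## 7 Proof of the result in Sect. 6

For the analysis only, introduce the randomized rule

$$
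K(S,\{\vartheta\})=\rho^{D_\vartheta(S)/2}/\Lambda(S),
$$

which is the inverse sensitivity mechanism [3,17]. One replacement changes each $D_\vartheta$ by at most 1. The numerator and the denominator therefore change by at most $\rho^{-1/2}$ each, and $K$ satisfies Assumption 2.

Let $F_\vartheta$ be the set of samples for which the program $\mathrm{SP}_N(\vartheta)$ has $s_N^*\le L$ and $V_N^*>\epsilon(s_N^*)$. Since $K(S,\{\varphi(S)\})=1/\Lambda(S)$, Theorem 1(a) gives

$$
\frac1\lambda\,\mathbb P^N\{\Lambda(S)\le\lambda,\ S\in F_{\varphi(S)}\}\le\int\sum_\vartheta K(S,\{\vartheta\})\,\mathbf 1\{S\in F_\vartheta\}\,\mathbb P^N(\mathrm dS)\le\gamma_\rho.\qquad\square
$$

## 8 Overview of the paper and final comments

One sample can serve to choose a program, to constrain it and to certify its solution. If the choice is $\eta$-differentially private, the price is a factor $e^\eta$ on the certified odds of violation, and this factor cannot be reduced in general.

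The results have limits. For $\rho<1$ and non-constant levels, we have located the worst case between (4) and $\gamma_\rho$ but have not determined it. Assumption 2 excludes approximate differential privacy, and it generally excludes tuning on the exact optimal values of the candidate programs. Theorem 3 allows such tuning over a finite set, but $\Lambda$ may then be large. Non-degeneracy cannot simply be dropped from Theorem 1(b), as [4] shows already for $\rho=1$. Finally, the guarantees are conditional on $\theta$ only. Conditioning on $s_N^*$ remains impossible, for the reason given in [8, Sect. 8].

## Appendix: An estimated cost can invalidate the certificate

Let $\delta$ be uniform on $[n]$, and put

$$
\bar t(S)=\frac1N\sum_{i=1}^N(N+1)^{\delta^{(i)}},\qquad v(S)=\big(\bar t(S),\bar t(S)^2\big).
$$

The digits of $N\bar t(S)$ in base $N+1$ determine which values occur in $S$.

Let $\mathcal X$ be the convex hull of the origin and all the points $v(S)$. Let $\mathcal X_\delta$ be the convex hull of the origin and those $v(S)$ for which $\delta$ occurs in $S$. These polygons are fixed before sampling. Only the cost $x_2-2\bar t(S)x_1$ depends on the data, and it is a sample mean of linear costs.

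The unique minimizer over $\mathcal X$ is $v(S)$. All the points used above lie on a parabola, so $v(S)\in\mathcal X_\delta$ if and only if $\delta$ occurs in $S$. Thus $x_N^*=v(S)$, $s_N^*=0$ and $V_N^*\ge1-N/n$ for every sample. For large $n$, any certificate with $\epsilon(0)<1$ is wrong with probability 1.

## References

1. Alon, N.: Combinatorial Nullstellensatz. Comb. Probab. Comput. **8**, 7–29 (1999)
2. Alon, N., Kalai, G.: A simple proof of the upper bound theorem. Eur. J. Comb. **6**, 211–214 (1985)
3. Asi, H., Duchi, J.C.: Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In: Advances in Neural Information Processing Systems 33 (2020)
4. Calafiore, G.C.: Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351
5. Calafiore, G.C.: Simultaneous risk certification and robustness to distributional shift for scenario decisions. arXiv:2612.41884
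6. Calafiore, G.C., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Math. Program. **102**, 25–46 (2005)
7. Campi, M.C., Garatti, S.: The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim. **19**, 1211–1230 (2008)
8. Campi, M.C., Garatti, S.: Wait-and-judge scenario optimization. Math. Program. **167**, 155–189 (2018)
9. Campi, M.C., Garatti, S.: Compression, generalization and learning. J. Mach. Learn. Res. **24** (2023)
10. Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A.: Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629
11. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: Theory of Cryptography Conference (2006)
12. Erlingsson, Ú., Pihur, V., Korolova, A.: RAPPOR: randomized aggregatable privacy-preserving ordinal response. In: ACM Conference on Computer and Communications Security (2014)
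13. Frankl, P.: An extremal problem for two families of sets. Eur. J. Comb. **3**, 125–127 (1982)
14. Garatti, S., Campi, M.C.: Non-convex scenario optimization. Math. Program. **209**, 557–608 (2025)
15. Jung, C., Ligett, K., Neel, S., Roth, A., Sharifi-Malvajerdi, S., Shenfeld, M.: A new analysis of differential privacy's generalization guarantees. arXiv:1909.03577
16. Livni, R., Moran, S., Nissim, K., Pabbaraju, C.: Credit attribution and stable compression. arXiv:2406.15916
17. McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: IEEE Symposium on Foundations of Computer Science (2007)
18. Paccagnan, D., Tirlea, M.: Preferent compression bounds are tight. arXiv:2609.36030
19. Steinke, T., Nasr, M., Jagielski, M.: Privacy auditing with one (1) training run. In: Advances in Neural Information Processing Systems 36 (2023)
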